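\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Square-Root Regret for Model-Free Adversarial MDPs with General Rewards via a Reduction to Offline Evaluation}
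\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hybrid MDPs, in which the transition is fixed and unknown, the rewards are adversarial, and the feedback is bandit. \citet{liu2025improved} gave the first model-free guarantees for this problem under general transition structures. Their best rate is $T^{3/4}$. It requires linear rewards with known features, and a small class that describes the value functions of all rewards jointly. They asked whether these two assumptions can be relaxed.

We remove both assumptions and obtain the optimal rate in $T$ against an oblivious adversary. In Bellman-complete MDPs with coverability $C$, our algorithm has regret $\otil\big(H\sqrt{CT\log(F|\calR|)}\big)$, up to a polynomial in the logarithm of the number of policies. Here $F$ is the number of candidate value functions for one policy and one reward, and the adversary may use the convex hull of an \emph{arbitrary} finite reward class $\calR$. The result follows from a general reduction of adversarial bandit learning to offline policy evaluation. The reduction uses a cascade of learners in which no learner is influenced by the data it collects.

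We also show that some dependence on the reward class is necessary for model-free learning. Without it, regret can be linear even if the coverability is constant and the value function of every policy in the class is known under every reward.
\end{abstract}

\section{Introduction}

\citet{foster2021statistical} introduced the decision-estimation coefficient (DEC) to measure the difficulty of interactive learning. Their algorithm estimates a model and pays the logarithm of the size of the model class. In reinforcement learning this cost can be far larger than the cost of estimating value functions. When rewards are stochastic, it can be avoided under conditions such as bounded bilinear rank \citep{du2021bilinear}, Bellman-eluder dimension \citep{jin2021bellman}, or coverability \citep{xie2022role}; see also \citet{foster2023model}. With Bellman completeness, these model-free guarantees reach $\sqrt T$ regret and need no linear structure.

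A second line of work lets the rewards change adversarially. Under bandit feedback and unknown transitions, $\sqrt T$ regret is known for tabular MDPs \citep{jin2020learning,li2026minimax,zhang2026near} and linear MDPs \citep{liu2023towards,liu2026efficient}. For low-rank MDPs with linear rewards, \citet{liu2024beating} obtained $T^{2/3}$ without a model class. For general structures, \citet{liu2025decision} obtained $\sqrt T$ by paying for the size of the transition class. \citet{liu2025improved} removed that cost with a model-free DEC called Dig-DEC. Their rates range from $T^{3/4}$ to $T^{13/15}$ and require known linear reward features. It has therefore been unclear whether general value function approximation is as effective against adversarial rewards as it is against stochastic ones.

We show that it is, under coverability and completeness, up to logarithmic factors:
\begin{itemize}[leftmargin=1em,itemsep=0pt]
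\item We reduce adversarial bandit learning to an offline problem (Theorem~\ref{thm:reduction}). Suppose that $n$ reward-free episodes from a mixture of policies suffice to build value estimators for a typical member of the mixture, with bias $\sqrt{D/n}$ and second moment $D$. Then regret $\otil(\sqrt{DT})$ is achievable. The reduction does not use Bellman equations or any structure of the rewards.
\item We solve the offline problem using value functions only (Theorem~\ref{thm:evaluator}). To our knowledge, this gives the first model-free $\sqrt T$ bound for coverable hybrid MDPs with bandit feedback (Theorem~\ref{thm:main}). It holds for nonlinear rewards and drops both assumptions whose relaxation was left open by \citet{liu2025improved}.
\item We prove that model-free regret must depend on the reward class (Theorem~\ref{thm:lower}). Hence the linear reward assumption of \citet{liu2025improved} cannot be deleted without adding some measure of reward complexity to the bound.
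\end{itemize}
Appendix~\ref{app:comparison} compares the bounds in a table. Our upper bounds are for an \emph{oblivious} adversary, whereas \citet{liu2025improved} allow rewards to depend on the history. Like theirs, our results are statistical: the algorithm enumerates its function classes. We call a guarantee model-free if it does not depend on the size of the transition class. Our algorithm is not given such a class at all.

Several ingredients have precedents. Our tax on record-high weights is adapted from the bias term in the bi-level estimator of \citet{liu2025improved}, and is related to the negative regret terms of \citet{agarwal2017corralling}. \citet{lykouris2018stochastic} let rarely sampled learners constrain frequently sampled ones in corrupted bandits. \citet{schneider2023optimal} use rejection sampling to separate estimation from play. Our value estimates use the version spaces of \citet{antos2008learning} and \citet{xie2021bellman}. Our importance weights are balancing weights in the sense of \citet{hirshberg2021augmented} and \citet{uehara2020minimax}, computed by the game-solving method of \citet{freund1999adaptive}. The main new ingredient is the cascade, which allows these offline tools to be applied repeatedly to the learner's own past episodes.

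\section{Preliminary}

\paragraph{Markov Decision Process}
An MDP has a finite layered state space $\calS=\calS_1\cup\dots\cup\calS_H$ with $\calS_1=\{s_1\}$, a finite action space $\calA$, and a transition kernel $P$. The class $\Pi$ is a finite set of possibly randomized Markov policies. A policy $\pi$ generates a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and has occupancy measure $d^\pi(s,a)$. A reward function is a map $R:\calS\times\calA\to[0,1]$ whose sum along every trajectory is at most $1$. For functions $w,g$ on $\calS\times\calA$ and $q\in\Delta(\Pi)$, define
\[
V_g(\pi)=\E^\pi\Big[\sum_{h=1}^H g(s_h,a_h)\Big],\qquad
\inner{w,g}_\tau=\sum_{h=1}^H w(s_h,a_h)g(s_h,a_h),\qquad
\inner{w,g}_q=\E_{\pi\sim q}\E^\pi\big[\inner{w,g}_\tau\big],
\]
and $\|g\|_q^2=\inner{g,g}_q$. We write $f(s,\pi)=\E_{a\sim\pi(\cdot|s)}[f(s,a)]$, with $f(s_{H+1},\pi)=0$. The Bellman operator of $\pi$ under $R$ is
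\[
(\calT^\pi_Rf)(s,a)=R(s,a)+\E_{s'\sim P(\cdot|s,a)}[f(s',\pi)].
\]
For vectors indexed by $\Pi$, $\inner{\cdot,\cdot}$ is the usual inner product, $|W|=\sum_\pi W(\pi)$, and other operations are coordinatewise.

\paragraph{Protocol}
Before the game, the environment fixes $P$ and the reward distributions of all $T\ge2$ rounds, with mean reward functions $R_1,\dots,R_T$. In round $t$ the learner executes a policy $\pi_t$. It observes $o_t$, which consists of the trajectory and rewards $r_{t,h}\ge0$ with conditional means $R_t(s_h,a_h)$ and $\sum_hr_{t,h}\le1$. With $V_t=V_{R_t}$, the regret is
\[
\Reg=\max_{\pi\in\Pi}\sum_{t=1}^T\big(V_t(\pi)-V_t(\pi_t)\big).
\]
Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, and put
\[
\iota=\lceil c_0\ln(|\Pi|T/\delta)\rceil,\qquad L=\lceil\log_2T\rceil+1 .
\]
The notation $\otil$ hides polynomials in $\iota$ and logarithms of the other displayed parameters.

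\subsection{Results and Open Questions in \citet{liu2025improved}}

\citet{liu2025improved} learn over a finite set $\Phi$ of infosets. Their Assumption~3 requires each infoset $\phi$ to specify a policy $\pi_\phi$ together with a whole map $R\mapsto f_\phi(\cdot,\cdot;R)$ from rewards to $Q$-functions. There can be exponentially many such maps even when each reward has few candidate $Q$-functions. As they observe, this happens in low-rank MDPs with unknown reward features. Their Assumption~4 requires $R(s_h,a_h)=\varphi(s_h,a_h)^\top\theta_h$ for a known $\varphi$.

Under these assumptions and Bellman completeness, they obtain $T^{3/4}$ regret for coverable MDPs and on-policy bilinear classes. They leave open the relaxation of both assumptions, as well as the limits of model-free learning.

\section{Settings and Assumptions}

Let $\zeta=1/(HT)$. This tolerance lets us replace infinite classes by finite nets.

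\begin{assumption}[Reward class]\label{as:reward}
The learner is given a finite set $\calR$ of reward functions. Every $R_t$ is within $\zeta$ of the convex hull of $\calR$ in the supremum norm. We call such rewards \emph{admissible}.
\end{assumption}

\begin{assumption}[Bellman completeness for each reward separately]\label{as:complete}
For every $\pi\in\Pi$ and $R\in\calR$, the learner is given a set $\calF^{\pi,R}$ of at most $F$ functions $\calS\times\calA\to[0,1]$. It contains a function within $\zeta$ of the $Q$-function of $\pi$ under $R$. For each $f\in\calF^{\pi,R}$, it also contains a function within $\zeta$ of $\calT^\pi_Rf$.
\end{assumption}

Assumption~\ref{as:complete} does not link the value functions of different rewards. A Bellman-complete $\Phi$ in the sense of \citet{liu2025improved} satisfies it with $\calF^{\pi,R}=\{f_\phi(\cdot,\cdot;R):\pi_\phi=\pi\}$, so that $F\le|\Phi|$.

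\begin{assumption}[Bounded average leverage]\label{as:leverage}
Let $\calG^\pi$ be the union of $\mathrm{span}(\calR)$ and the set of residuals $\{f-\calT^\pi_Rf:R\in\calR,\ f\in\calF^{\pi,R}\}$. With $0/0=0$, define
\[
\sigma_q(\pi)=\sup_{g\in\calG^\pi}\frac{|V_g(\pi)|}{\|g\|_q}.
\]
The learner knows a number $\kappa\ge1$ such that $\E_{\pi\sim q}[\sigma_q(\pi)^2]\le\kappa$ for all $q\in\Delta(\Pi)$.
\end{assumption}

This is a decoupling condition of the kind used to analyze posterior sampling \citep{russo2016information}. It concerns only the true transition. The main example is \emph{coverability} \citep{xie2022role}: there are distributions $\mu_h$ on $\calS_h\times\calA$, unknown to the learner, such that $d^\pi\le C\mu_h$ on layer $h$ for all $\pi\in\Pi$. In that case $\kappa=HC$ works for every reward class (Lemma~\ref{lem:leverage}).

\section{General Framework}\label{sec:framework}

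With a known transition, one episode gives an estimate of the value of every policy through the ratios of occupancy measures. A model-free learner has to learn a substitute for these ratios. The next definition states what we need from the substitute.

\begin{definition}[Evaluator]\label{def:evaluator}
Let $D\ge1$. A \emph{$D$-evaluator} receives $q\in\Delta(\Pi)$ and $1\le n\le T$ independent pairs $(\pi_i,\tau_i)$, where $\pi_i\sim q$ and $\tau_i$ is a trajectory of $\pi_i$. It receives no rewards. For each $\pi$ in the support of $q$, it returns a number $b(\pi)\in[0,1]$ and a function $\psi_\pi$ of one observation, with $|\psi_\pi|\le\sqrt{Dn}$. With probability at least $1-e^{-\iota}$, for every admissible $R$,
\[
\big|\E^{q,R}[\psi_\pi(o)]-V_R(\pi)\big|\le b(\pi)\ \text{ for all such }\pi,\qquad
\E_{\pi\sim q}[b(\pi)]\le\sqrt{D/n},\qquad
\E_{\pi\sim q}\E^{q,R}[\psi_\pi(o)^2]\le D .
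\]
Here $\E^{q,R}$ is over a fresh episode with mean reward $R$, played by an independent draw from $q$. For $n=0$ we use the trivial output $\psi_\pi=0$, $b(\pi)=1$.
\end{definition}

To reach bias $T^{-1/2}$, the evaluator needs of order $T$ episodes from the distribution being played. The learner cannot collect these afresh whenever its distribution changes, so it must reuse old episodes. There are two obstacles. The current distribution may put its mass on policies that were rarely played. It also depends on the old episodes, so these are no longer an independent sample.

Algorithm~\ref{alg:cascade} maintains distributions $p^0_t,\dots,p^J_t$, which we call \emph{levels}. Level $0$ is uniform. Level $j+1$ stays within a constant factor of level $j$ and learns only from the episodes played by level $j$. The whole sequence $(p^j_t)_t$ is therefore unaffected by the episodes of level $j$, which removes the second obstacle. Each level has slightly smaller regret than the one below it, and levels with large regret are played rarely. To remove the first obstacle, we tax a weight whenever it exceeds its previous maximum. If much mass moves to new policies, the tax leaves the learner ahead of every fixed policy, and it can restart at no cost.

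The parameters are
\begin{gather*}
J=\iota L,\qquad K=e^6,\qquad N_0=20(K+1)J^2,\qquad N=N_0+J+1,\qquad B=400K\iota^{3/2}L\sqrt{NDT},\\
B_j=(1+1/\iota)^{J-j}B,\qquad \lambda_j=\frac{B}{2\iota B_j}\quad(j<J),\qquad \lambda_J=1-\sum_{j<J}\lambda_j .
\end{gather*}
Since $\sum_{i\ge1}(1+1/\iota)^{-i}=\iota$, we have $\lambda_J\ge\frac12$ and $\sum_{i>j}B_i\le\iota B_j$. Also $B_0\ge2^LB\ge T$, and $\iota\ge\ln(K|\Pi|)\ge6$ by the choice of $c_0$.

\begin{algorithm}[t]
\caption{Cascade (one run, with rounds numbered from the start of the run)}\label{alg:cascade}
\textbf{Input:} a $D$-evaluator.\\
Let $p^0_t$ be uniform for all $t$. For $1\le j\le J$, let $p^j_1=W^j_1=M^j_1$ be uniform.\\
\For{$t=1,2,\dots$}{
For each $j<J$, build estimators from the earlier episodes of level $j$ (Algorithm~\ref{alg:recycle}).\\
Draw $j_t\sim(\lambda_0,\dots,\lambda_J)$, execute $\pi_t\sim p_t^{j_t}$, and observe $o_t$.\\
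For $j=0,\dots,J-1$ in this order, compute $u^j_t$ by \eqref{eq:u} and update level $j+1$ by \eqref{eq:update}.\\
If $\sum_{j=1}^J(|M^j_{t+1}|-1)>N_0$, discard all data and start a new run.
}
\end{algorithm}

The vector $u_t^j$ is an optimistic estimate of the advantage $A^j_t(\pi)=V_t(\pi)-\inner{p^j_t,V_t}$. Omitting the superscript $j+1$ on the weights, the update of level $j+1$ is
\begin{equation}\label{eq:update}
\begin{aligned}
\widetilde W_{t+1}&=W_t\exp(u^j_t/B_{j+1}), &\qquad
\widehat W_{t+1}&=\min\{\widetilde W_{t+1},\,Kp^j_{t+1}\},\\
W_{t+1}&=\widehat W_{t+1}\min\{1,\,M_t/\widehat W_{t+1}\}^{\frac1{\iota+1}}, &
M_{t+1}&=\max\{M_t,\,W_{t+1}\},\\
Z_{t+1}&=1+|W_{t+1}|, &
p^{j+1}_{t+1}&=(p^j_{t+1}+W_{t+1})/Z_{t+1}.
\end{aligned}
\end{equation}
The first line is an exponential weights step followed by a cap. The second line is the tax. We have $Z_1=2$. Because $p^{j+1}_s\le p^j_s+W^{j+1}_s$, the restart rule guarantees that in every played round $t$,
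\begin{equation}\label{eq:spread}
\sum_\pi\max_{s\le t}p^j_s(\pi)\le1+\sum_{i=1}^j|M^i_t|\le N .
\end{equation}

\subsection{Advantage Estimates in Algorithm~\ref{alg:cascade}}\label{sec:estimates}

Fix $j<J$ and a round $t$. Call a round $s<t$ of the current run \emph{usable for $\pi$} if $j_s=j$ and $p^j_s(\pi)\ge p^j_t(\pi)/2$. Let $n_t(\pi)$ be the number of such rounds. Partition $\Pi$ into at most $L$ nonempty groups
\[
\Pi_k=\{\pi:2^k\le n_t(\pi)+1<2^{k+1}\}.
\]
For each group, Algorithm~\ref{alg:recycle} in Appendix~\ref{app:recycle} extracts an i.i.d.\ sample from $p^j_t(\cdot\mid\Pi_k)$ and passes it to the evaluator. This yields $\psi_{t,\pi}$ and $b_t(\pi)$. With $\theta=\iota/B_{j+1}$, define for $\pi\in\Pi_k$
\begin{equation}\label{eq:u}
z_t(\pi)=\frac{\ind{j_t=j}}{\lambda_j}\Big(\frac{\ind{\pi_t\in\Pi_k}}{p^j_t(\Pi_k)}\psi_{t,\pi}(o_t)-\sum_{h=1}^Hr_{t,h}\Big),\qquad
u^j_t=z_t+b_t+\theta z_t^2 .
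\end{equation}
The following lemma contains all the probabilistic facts that the reduction needs. It is proved in Appendix~\ref{app:recycle}.

\begin{lemma}\label{lem:estimates}
Let $x^j_s=W^{j+1}_s/Z^{j+1}_s$. With probability at least $1-\delta$, the following hold in every run, for every played round $t$ and all $j<J$, $\pi\in\Pi$ and $0\le t_0\le t$:
\begin{align}
\sum_{s=t_0+1}^t\big(A^j_s(\pi)-u^j_s(\pi)\big)&\le B_{j+1},\label{eq:optimism}\\
B_{j+1}\sum_{s=1}^t\inner{x^j_s,\,e^{u^j_s/B_{j+1}}-1}&\le\sum_{s=1}^t\inner{x^j_s,A^j_s}+2B_{j+1},\label{eq:accuracy}\\
\sum_{s=1}^t\Big(\sum_{i=0}^J\lambda_i\inner{p^i_s,V_s}-V_s(\pi_s)\Big)&\le B.\label{eq:azuma}
\end{align}
\end{lemma}

\subsection{Regret of the Cascade}

Within a run, let $\Reg^j_t(\pi)=\sum_{s\le t}A^j_s(\pi)$. We show that each level gives large weight to any policy against which it has large regret. This is why capping the next level is harmless.

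\begin{lemma}\label{lem:invariant}
On the event of Lemma~\ref{lem:estimates}, for every played round $t$ and every $\pi$,
\begin{align}
\Reg^j_t(\pi)&\le B_j\big(\iota+\ln p^j_{t+1}(\pi)\big)&&(0\le j\le J),\label{eq:invariant}\\
\Reg^{j}_t(\pi)&\le\Reg^{j-1}_t(\pi)+B_{j}\Big(3-\frac{|M^{j}_{t+1}|-1}{\iota(K+1)}\Big)&&(1\le j\le J).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Fix $j<J$, write $B'=B_{j+1}$, and omit the superscript $j+1$ on $W,M,Z$. Since $\inner{p^j_s,A^j_s}=0$,
\[
\Gamma_t:=\sum_{s\le t}\inner{x^j_s,A^j_s}=\sum_{s\le t}\inner{p^{j+1}_s,A^j_s}=\Reg^j_t(\pi)-\Reg^{j+1}_t(\pi).
\]

\emph{The learner's gain.} The second line of \eqref{eq:update} is equivalent to
\begin{equation}\label{eq:tax}
\widehat W_{s+1}=W_{s+1}(M_{s+1}/M_s)^{1/\iota},
\end{equation}
with $W_{s+1}=M_{s+1}$ in every coordinate where $M_{s+1}>M_s$. Using $e^y-1\ge y$ and $\ln v\ge1-1/v$, we get $\widehat W_{s+1}-W_{s+1}\ge(M_{s+1}-M_s)/\iota$. As $|\widehat W_{s+1}|\le\min\{K,|\widetilde W_{s+1}|\}$,
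\[
\ln\frac{1+|\widetilde W_{s+1}|}{Z_{s+1}}\ge\frac{|\widehat W_{s+1}|-|W_{s+1}|}{1+|\widehat W_{s+1}|}\ge\frac{|M_{s+1}|-|M_s|}{\iota(K+1)} .
\]
On the other hand, $\ln\big((1+|\widetilde W_{s+1}|)/Z_s\big)\le\inner{x^j_s,e^{u^j_s/B'}-1}$. Subtract the two inequalities, sum over $s$, and apply \eqref{eq:accuracy}. Since $\ln Z_1\le1$ and $|M_1|=1$,
\begin{equation}\label{eq:Gamma}
\frac{\Gamma_t}{B'}\ge\ln Z_{t+1}+\frac{|M_{t+1}|-1}{\iota(K+1)}-3 .
\end{equation}
As $Z_{t+1}\ge1$, this proves \eqref{eq:gain}.

\emph{The comparator's weight.} We prove \eqref{eq:invariant} by induction on the level. For level $0$ it follows from $B_0\ge T$ and $\iota\ge1+\ln|\Pi|$. Assume it for level $j$, and fix $\pi$. By \eqref{eq:tax}, the tax reduces $\ln W(\pi)$ by at most $\frac1\iota\ln(K|\Pi|)\le1$ over the whole run.

Suppose the cap was active for $\pi$ in some round up to $t$, and let $t_0$ be the last such round. Then $\widehat W_{t_0+1}(\pi)=Kp^j_{t_0+1}(\pi)$. By \eqref{eq:optimism} and the induction hypothesis,
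\begin{align*}
\ln W_{t+1}(\pi)&\ge\ln K+\ln p^j_{t_0+1}(\pi)+\frac{\Reg^j_t(\pi)-\Reg^j_{t_0}(\pi)}{B'}-2\\
&\ge4-\iota+\frac{\Reg^j_t(\pi)}{B'}-\Big(\frac1{B'}-\frac1{B_j}\Big)\Reg^j_{t_0}(\pi)
\ \ge\ 3-\iota+\frac{\Reg^j_t(\pi)}{B'} .
\end{align*}
The last step uses $1/B'-1/B_j=1/(\iota B_j)$ and $\Reg^j_{t_0}(\pi)\le\iota B_j$. If the cap was never active, then $\ln W_{t+1}(\pi)\ge-\ln|\Pi|+\Reg^j_t(\pi)/B'-2$. This gives the same bound because $\iota\ge6+\ln|\Pi|$. Combining with \eqref{eq:Gamma},
\[
\frac{\Reg^{j+1}_t(\pi)}{B'}=\frac{\Reg^j_t(\pi)-\Gamma_t}{B'}\le\iota+\ln\frac{W_{t+1}(\pi)}{Z_{t+1}}\le\iota+\ln p^{j+1}_{t+1}(\pi).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reduction}
Given a $D$-evaluator and admissible rewards, Algorithm~\ref{alg:cascade} ensures with probability at least $1-\delta$ that
\[
\Reg\le2JB=O\big(\iota^{7/2}L^3\sqrt{DT}\big).
\]
\end{theorem}

\begin{proof}
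Work on the event of Lemma~\ref{lem:estimates}. Fix $\pi$ and a run of length $t$. By \eqref{eq:invariant}, $\lambda_j\Reg^j_t(\pi)\le B/2$ for $j<J$. By \eqref{eq:azuma}, the regret against $\pi$ during the run is at most
\begin{equation}\label{eq:run}
B+JB/2+\lambda_J\Reg^J_t(\pi).
\end{equation}
Since $\Reg^J_t(\pi)\le\iota B\le JB/2$, this is at most $2JB$.

Suppose the run ends with a restart. Split the levels $1,\dots,J$ into $L$ blocks of $\iota$ consecutive levels. Some block $\{j+1,\dots,j+\iota\}$ has $\sum_i(|M^i_{t+1}|-1)>N_0/L$, and $B_i\ge B_j/e$ on this block. Apply \eqref{eq:invariant} at level $j$ and \eqref{eq:gain} at every higher level:
\[
\Reg^J_t(\pi)\le\iota B_j+3\sum_{i>j}B_i-\frac{B_jN_0}{e\,\iota(K+1)L}\le(4\iota-7J)B_j\le-3JB .
\]
As $\lambda_J\ge\frac12$, the quantity \eqref{eq:run} is then nonpositive. Only the last run can contribute positive regret.
\end{proof}

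\subsection{A Model-Free Evaluator}\label{sec:evaluator}

We use estimators of the form $\psi_\pi(o)=\sum_hw_\pi(s_h,a_h)r_h$. The function $w_\pi$ need not resemble a ratio of occupancy measures. It only has to have small norm and satisfy $\inner{w_\pi,R}_q\approx V_R(\pi)$ for all $R\in\calR$.

Half of the sample is used to estimate the targets $V_R(\pi)$. No reward observations are needed for this, since each $R\in\calR$ is a known function. The other half is processed in one pass. An exponential weights learner over $\calR\cup(-\calR)$ proposes a combination of violated constraints, and we respond with the same combination of reward functions, rescaled. The average response is $w_\pi$.

The convex hull of $\calR$ can have metric entropy polynomial in the inverse accuracy, so we avoid uniform convergence over the possible weights. The single pass does this by testing each response on an unused episode. This is the reason the reduction has to supply an independent sample. Details are in Appendix~\ref{app:evaluator}.

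\begin{theorem}\label{thm:evaluator}
Under Assumptions~\ref{as:reward}--\ref{as:leverage}, Algorithm~\ref{alg:evaluator} is a $D$-evaluator with
\[
D=O\big(\kappa H(\iota+\ln(F|\calR|))\big).
\]
\end{theorem}

\section{Applications}\label{sec:applications}

Theorems~\ref{thm:reduction} and~\ref{thm:evaluator} together give our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reward}--\ref{as:leverage}, there is an algorithm that, with probability at least $1-\delta$, achieves
\[
\Reg=O\Big(\sqrt{\kappa HT\log(F|\calR||\Pi|T/\delta)}\;\log^{7/2}(|\Pi|T/\delta)\,\log^3T\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:leverage}
Assumption~\ref{as:leverage} holds in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item The coverability is at most $C$. Then $\kappa=HC$.
\item The rewards in $\calR$ are linear in a common $d$-dimensional feature, and there are $X_h(\pi'),Y_h(g)\in\mathbb R^d$ such that $|\E^{\pi'}[g(s_h,a_h)]|=|X_h(\pi')^\top Y_h(g)|$ for all $\pi'\in\Pi$ and all residuals $g$. Then $\kappa=2dH$.
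\end{enumerate}
\end{lemma}

Case (ii) is the on-policy bilinear class with the Bellman residual as its discrepancy function. Table~\ref{tab:applications} lists consequences, which are verified in Appendix~\ref{app:applications}. The dependence on $C$ and $T$ in its first row is optimal up to logarithms. Indeed, this row contains $C$-armed bandits with $H=F=1$ and $|\calR|=|\Pi|=C$, for which the regret is $\Omega(\sqrt{CT})$ \citep{auer2002nonstochastic}.

\begin{table}[h]
\centering
\caption{Regret in Bellman-complete hybrid MDPs with bandit feedback. The set $\Psi$ contains the candidate features. Linear rewards have dimension $d$.}\label{tab:applications}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
transition & reward & $\kappa$ & $\Reg$, up to $\otil(1)$ factors\\\hline
coverable & any $\calR$ & $HC$ & $H\sqrt{CT\log(F|\calR|)}$\\\hline
coverable & linear, unknown feature & $HC$ & $H\sqrt{CT(dH+\log(F|\Psi|))}$\\\hline
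on-policy bilinear & linear, known feature & $2dH$ & $H\sqrt{dT(dH+\log F)}$\\\hline
rank $d$, unknown feature & any $\calR$, values in $[0,1/H]$ & $Hd|\calA|$ & $H\sqrt{d|\calA|T(dH+\log(|\Psi||\calR|))}$\\\hline
\end{tabular}
\end{table}

\section{Comparison with Model-Based Learning}\label{sec:lower}

Theorem~\ref{thm:main} depends on $\log|\calR|$. No such term is needed when the transition is known. The ratios $d^\pi/\E_{\pi'\sim q}[d^{\pi'}]$, truncated at $\sqrt{HCn}$, then give an $HC$-evaluator for all rewards at once. The estimation cost $\log(|\calP||\Pi|)$ of \citet{liu2025decision}, where $\calP$ is the transition class, is likewise independent of the reward class.

One might hope for a bound that depends only on coverability and $\log|\Phi|$, keeping Assumption~3 of \citet{liu2025improved} and deleting their Assumption~4. The next theorem rules this out. Its proof is in Appendix~\ref{app:lower}.

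\begin{theorem}\label{thm:lower}
For every $T$, there are finite classes $\calP,\calR,\Pi$ with $|\calA|=2$, $H=O(\log T)$, $|\Pi|=24T$ and $\log|\calR|=O(T^2)$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item every $P\in\calP$ has coverability at most $8$;
\item for each $\pi\in\Pi$ and $R\in\calR$, the $Q$-function of $\pi$ under $R$ is the same for all $P\in\calP$;
\item for every learner, there are $P\in\calP$ and $R\in\calR$ such that $\E[\Reg]\ge T/8$ when $R_t=R$ for all $t$.
\end{enumerate}
\end{theorem}

By (ii), one infoset per policy suffices, Bellman completeness holds with $F=1$, and all residuals are zero. The learner knows every value function, but it cannot tell which reward it is facing.

\section{Conclusion}

We reduced adversarial bandit learning in MDPs to offline evaluation and solved the offline problem with value functions only. Under coverability and completeness, this gives $\sqrt T$ regret for general reward classes, and a lower bound shows that the reward class must enter the bound. Our independence argument uses the obliviousness of the adversary. We do not know whether $\sqrt T$ is attainable for nonlinear rewards against an adversary that sees past trajectories. It also remains to reduce the powers of $\log|\Pi|$ and to find an oracle-efficient algorithm.

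\appendix

\section{Regret Bound Comparison with Previous Work}\label{app:comparison}

All entries concern unknown transitions and bandit feedback. Only the dependence on $T$ is shown.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
work & structure & reward & model-free & adversary & rate\\\hline
\citet{liu2025decision} & DEC of order $\eta$ & convex class & no & adaptive & $\sqrt T$\\\hline
\citet{liu2024beating} & low rank & linear & yes & oblivious & $T^{2/3}$\\\hline
\citet{liu2025improved} & coverable, complete & linear, known feature & yes & adaptive & $T^{3/4}$\\\hline
this paper & coverable, complete & any class $\calR$ & yes & oblivious & $\sqrt T$\\\hline
\end{tabular}
\end{center}

\section{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
Let $X_1,X_2,\dots$ be bounded and adapted, let $\E_s$ denote expectation given the past, and let $\ell>0$. Each of the following holds with probability at least $1-e^{-\ell}$, simultaneously for all $t$, where sums range over $s\le t$.
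\begin{enumerate}[label=(\alph*),nosep]
\item $\sum X_s\le\sum\ln\E_s[e^{X_s}]+\ell$.
\item If $X_s\le1$, then $\sum X_s\le\sum\E_s[X_s+X_s^2]+\ell$.
\item If $|X_s|\le\frac12$, then $\sum\E_s[X_s]\le\sum(X_s+X_s^2)+\ell$.
\item If $X_s\in[0,1]$, then $\sum\E_s[X_s]\le2\sum X_s+2\ell$.
\item If $\E_s[X_s]=0$ and $X_s$ lies in a predictable interval of length $c_s$, then $\sum X_s\le\frac18\sum c_s^2+\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Ville's inequality. For (b), use $e^x\le1+x+x^2$. For (c), apply (a) to $-X_s-X_s^2$ and use $e^{-x-x^2}\le1-x$. For (d), apply (a) to $-X_s$ and use $e^{-x}\le1-x/2$. For (e), use Hoeffding's lemma.
\end{proof}

\section{Estimation Procedures}

\subsection{Independent samples from past episodes}\label{app:recycle}

Fix a level $j<J$. Write $p_t=p^j_t$, $\lambda=\lambda_j$, $B'=B_{j+1}$ and $\theta=\iota/B'$. In round $t$, let $m_k=p_t(\Pi_k)$ and $q_k=p_t(\cdot\mid\Pi_k)$. All coordinates of $p_t$ are positive.

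\begin{algorithm}[h]
\caption{Recycling episodes for level $j$, round $t$, and group $\Pi_k$}\label{alg:recycle}
Create $U=\lfloor(2^k-1)/\iota\rfloor$ buckets. Using fresh randomness, put each round $s<t$ with $j_s=j$ into a uniformly random bucket.\\
If $U=0$, or if some bucket has no usable round for some $\pi\in\Pi_k$, return the trivial output.\\
\For{each bucket, with rounds $t_1<t_2<\cdots$}{
Let $E_i$ be the set of $\pi\in\Pi_k$ whose first usable round in the bucket is $t_i$.\\
Scan $i=1,2,\dots$, stopping at the first acceptance. If $\pi_{t_i}\in E_i$, accept $(\pi_{t_i},\tau_{t_i})$ with probability
\[
\frac{p_t(\pi_{t_i})}{4\,p_{t_i}(\pi_{t_i})\big(1-\frac14p_t(E_1\cup\dots\cup E_{i-1})\big)} .
\]
}
Let $X$ be the number of accepted pairs, and let $n=\min\{X,\lfloor(\lambda m_k/(4\theta))^2/D\rfloor\}$.\\
Return the output of the evaluator on $q_k$ and the first $n$ accepted pairs, in bucket order.
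\end{algorithm}

The acceptance probability is at most $2/3$ by the definition of a usable round.

For the analysis, condition on the history before a run and let the run continue through all remaining rounds, ignoring the restart rule. The actual run is an initial segment of this extended run.

\begin{lemma}\label{lem:recycle}
Fix a round $t$ of the extended run, and let $\chi_t=\sum_\pi p_t(\pi)/(n_t(\pi)+1)$. Let $\E_t$ condition on everything before $j_t$ is drawn. Always $|\theta z_t|\le\frac12$. With probability at least $1-L(|\Pi|T+2)e^{-\iota}$,
\[
|\E_t[z_t]-A^j_t|\le b_t,\qquad
\inner{p_t,\E_t[z_t^2]}\le\frac{4LD}{\lambda},\qquad
\inner{p_t,b_t}\le16\iota\sqrt{2DL\chi_t}+\frac{6LD\theta}{\lambda}.
\]
\end{lemma}

\begin{proof}
The choice of $n$ gives $\theta|\psi_{t,\pi}|/(\lambda m_k)\le\frac14$. Also $\theta/\lambda\le4\iota^2/B\le\frac14$. Hence $|\theta z_t|\le\frac12$.

\emph{Independence.} Draw the entire sequence $(j_s)_s$ in advance. Give each level its own independent source of randomness, which generates its policies, its episodes, and the choices made when they are recycled. The rewards are fixed before the game. By induction on the level, $(p^j_s)_s$ is therefore a function of $(j_s)_s$ and the sources of levels $0,\dots,j-1$.

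Condition on these variables. The groups and the usable rounds are now fixed. The pairs $(\pi_s,\tau_s)$ with $j_s=j$ are independent, with $\pi_s\sim p_s$ and $\tau_s$ a trajectory of $\pi_s$.

\emph{The law of the recycled sample.} Suppose $U\ge1$. Each $\pi\in\Pi_k$ has at least $\iota U$ usable rounds. A given bucket misses all of them with probability at most $e^{-\iota}$. Outside an event of probability $|\Pi|Te^{-\iota}$, the sets $E_i$ thus partition $\Pi_k$ in every bucket. Condition on such an assignment of rounds to buckets.

By induction on $i$, the scan reaches $t_i$ with probability $1-\frac14p_t(E_1\cup\dots\cup E_{i-1})$. Consequently, the bucket outputs each $\pi\in\Pi_k$ with probability exactly $p_t(\pi)/4$, together with a trajectory of $\pi$. Different buckets are independent. Hence $X\sim\mathrm{Binomial}(U,m_k/4)$. Given the set of buckets that produce an output, the outputs are i.i.d.\ episodes from $q_k$. The guarantees of Definition~\ref{def:evaluator} therefore fail with probability at most $e^{-\iota}$.

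\emph{The sample size.} Except with probability $e^{-\iota}$, we have $X+1\ge2^km_k/(128\iota^2)$. This is trivial if $2^km_k\le128\iota^2$, which includes the case $U=0$. Otherwise $U\ge2^k/(2\iota)$ and $\E[X]\ge2^km_k/(8\iota)\ge16\iota$. The Chernoff bound then gives $X\ge\E[X]/2$ with the required probability.

\emph{The three bounds.} Assume that the preceding events hold for all groups. The level and episode of round $t$ are fresh, so for $\pi\in\Pi_k$,
\[
\E_t[z_t(\pi)]=\E^{q_k,R_t}[\psi_{t,\pi}]-\inner{p_t,V_t}.
\]
This gives the first bound. For the second,
\[
\inner{p_t,\E_t[z_t^2]}\le2\sum_km_k\cdot\frac{D}{\lambda m_k}+\frac2\lambda\le\frac{4LD}{\lambda}.
\]
Finally, $\E_{q_k}[b_t]\le\sqrt{2D/(n+1)}$, including when $n=0$. Considering the two terms in the definition of $n$,
\[
m_k\E_{q_k}[b_t]\le16\iota\sqrt{Dm_k2^{-k}}+6D\theta/\lambda .
\]
Sum over $k$, and use Cauchy--Schwarz together with $\sum_km_k2^{-k}\le2\chi_t$.
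\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimates}]
We apply Lemma~\ref{lem:recycle} to every round and level of every extended run. We also apply Lemma~\ref{lem:conc} with $\ell=\iota$ as indicated below. Its boundedness conditions hold always, regardless of the events in Lemma~\ref{lem:recycle}. There are at most $T$ runs, so the total failure probability is at most $10|\Pi|T^3JLe^{-\iota}$. This is at most $\delta$ for large $c_0$. Below, $t$ is a played round and we omit the superscript $j$.

\emph{Proof of \eqref{eq:optimism}.} We have $A_s-u_s\le\E_s[z_s]-z_s-\theta z_s^2$. Apply Lemma~\ref{lem:conc}(c) to $\theta z_s(\pi)$ for each policy and starting round. The sum in \eqref{eq:optimism} is then at most $\iota/\theta=B'$.

\emph{Cumulative bias and second moment.} Fix $\pi$ and let $v=\max_{s\le t}p_s(\pi)$. Among the rounds $s\le t$ with $j_s=j$ and $p_s(\pi)\in(v2^{-i-1},v2^{-i}]$, the $r$-th one has $n_s(\pi)+1\ge r$. Summing over $r$, $i$ and $\pi$ and using \eqref{eq:spread},
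\[
\sum_{s\le t}\ind{j_s=j}\chi_s\le2N(1+\ln T)\le2NL .
\]
The variable $\chi_s\in[0,1]$ is determined before $j_s$ is drawn. Lemma~\ref{lem:conc}(d) gives $\lambda\sum_{s\le t}\chi_s\le4NL+2\iota\le6NL$. Put $\Xi=\iota^2L^2NDT/\lambda$. By Lemma~\ref{lem:recycle} and Cauchy--Schwarz,
\begin{equation}\label{eq:cumulative}
\sum_{s\le t}\inner{p_s,b_s}\le56\sqrt\Xi+\frac{6\,\Xi}{B'},\qquad
\theta\sum_{s\le t}\inner{p_s,\E_s[z_s^2]}\le\frac{4\,\Xi}{B'} .
\end{equation}
Since $\lambda\ge B/(4\iota B')$ and $B'\ge B$, our choice of $B$ ensures $\sqrt\Xi\le B'/(200K)$.

\emph{Proof of \eqref{eq:accuracy}.} From $|\theta z_s|\le\frac12$ we obtain $|u_s|\le\frac32|z_s|+b_s\le B'$ and $u_s^2\le\frac92z_s^2+2b_s$. Therefore
\[
B'(e^{u_s/B'}-1)\le u_s+u_s^2/B'\le z_s+2\theta z_s^2+2b_s .
\]
Let $Y_s=\inner{x_s,z_s+2\theta z_s^2}$. Since $|x_s|\le1$, we have $|\theta Y_s|\le1$ and $Y_s^2\le4\inner{x_s,z_s^2}$. Apply Lemma~\ref{lem:conc}(b) to $\theta Y_s$ and use $x_s\le Kp_s$:
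\[
B'\sum_{s\le t}\inner{x_s,e^{u_s/B'}-1}\le\sum_{s\le t}\inner{x_s,A_s}+B'+3K\sum_{s\le t}\inner{p_s,b_s}+6K\theta\sum_{s\le t}\inner{p_s,\E_s[z_s^2]}.
\]
By \eqref{eq:cumulative}, the last two terms total at most $K(168\sqrt\Xi+42\,\Xi/B')\le B'$.

\emph{Proof of \eqref{eq:azuma}.} Each summand has conditional mean zero and lies in a predictable interval of length one. Multiply it by $\sqrt{8\iota/T}$ and apply Lemma~\ref{lem:conc}(e). The sum is at most $\sqrt{T\iota/2}\le B$.
\end{proof}

\subsection{Value estimation and balancing weights}\label{app:evaluator}

Given a sample of size $n$, put
\[
m=\lfloor n/2\rfloor,\qquad \ell=\iota+\ln(10|\Pi||\calR|F^2),\qquad \alpha=\sqrt{\ell/(\kappa m)} .
\]
If $m<9\ell/\kappa$, return the trivial output. It is valid whenever $D\ge20\ell$, since then $n\le D$. Otherwise $\alpha\le\frac13$, and we run Algorithm~\ref{alg:evaluator} for each $\pi$ in the support of $q$. Let $\calR^\pm$ consist of the $2|\calR|$ signed copies of the members of $\calR$.

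\begin{algorithm}[h]
\caption{Evaluator for a policy $\pi$}\label{alg:evaluator}
\For{$R\in\calR$}{
Let $\calL(f',f)$ be the sum of $(f'(s_h,a_h)-R(s_h,a_h)-f(s_{h+1},\pi))^2$ over all steps of the first $m$ trajectories.\\
Keep the $f\in\calF^{\pi,R}$ with $\calL(f,f)\le\min_{f'\in\calF^{\pi,R}}\calL(f',f)+2\ell+2$.\\
Set $\widehat V_R=f(s_1,\pi)$ for any kept $f$, and $\widehat V_{-R}=-\widehat V_R$. Let $\Delta_R$ be the diameter of the set of kept values $f(s_1,\pi)$.
}
Set $\varepsilon(\pi)=\zeta+\max_R\Delta_R$. Let $\tau_1,\dots,\tau_m$ be the next $m$ trajectories, and let $\nu_1$ be uniform on $\calR^\pm$.\\
\For{$i=1,\dots,m$}{
$w_i=\frac1{12\alpha}\sum_{R\in\calR^\pm}\nu_i(R)R$,\qquad $y_i(R)=\widehat V_R-\inner{w_i,R}_{\tau_i}$,\\
$\nu_{i+1}(R)\propto\nu_i(R)\exp\big(\alpha y_i(R)+\alpha^2y_i(R)^2\big)$.
}
Set $w_\pi=\frac1m\sum_iw_i$ and $\beta(\pi)=\max_{R\in\calR^\pm}\frac1m\sum_i\big(y_i(R)+\alpha y_i(R)^2\big)+\frac{\ell}{\alpha m}$.\\
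Return $\psi_\pi(o)=\sum_hw_\pi(s_h,a_h)r_h$ and $b(\pi)=\beta(\pi)+\varepsilon(\pi)+2\sqrt{\kappa/m}$.\\
If a set of kept functions is empty, or if $b(\pi)\notin[0,1]$, return the trivial output instead.
\end{algorithm}

\begin{lemma}\label{lem:values}
With probability at least $1-3|\Pi||\calR|F^2e^{-\ell}$, for all $\pi$ and $R$ some function is kept, and
\[
|\widehat V_R-V_R(\pi)|\le\varepsilon(\pi)\le\zeta+12\,\sigma_q(\pi)\sqrt{H\ell/m}.
\]
\end{lemma}

\begin{proof}
Fix $\pi$ and $R$, and write $\calT=\calT^\pi_R$. Let $S(g)$ be the sum of $\inner{g,g}_\tau$ over the first $m$ trajectories. Fix $f,f'$ and put $g=f'-\calT f$. The noise $\xi_h=f(s_{h+1},\pi)-\E[f(s_{h+1},\pi)\mid s_h,a_h]$ is conditionally centered and lies in an interval of length one. Moreover,
\[
\calL(f',f)-\calL(\calT f,f)=S(g)-2\sum g(s_h,a_h)\xi_h .
\]
Apply Lemma~\ref{lem:conc}(e) with both signs, and Lemma~\ref{lem:conc}(d) to $\inner{g,g}_\tau/(4H)$. A union bound gives, for all $\pi,R,f,f'$,
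\[
\tfrac12S(g)-\ell\le\calL(f',f)-\calL(\calT f,f)\le\tfrac32S(g)+\ell,\qquad m\|g\|_q^2\le2S(g)+8H\ell .
\]

Note that $mH\zeta^2\le\frac14$. If $f^\circ$ is within $\zeta$ of the true $Q$-function, its residual is at most $2\zeta$ in absolute value. Then $S(f^\circ-\calT f^\circ)\le1$, so $f^\circ$ is kept. This proves $|\widehat V_R-V_R(\pi)|\le\varepsilon(\pi)$.

For any kept $f$, compare with an $f'$ within $\zeta$ of $\calT f$. This gives $\frac12S(f-\calT f)-\ell\le3\ell+3$, and hence $m\|f-\calT f\|_q^2\le36H\ell$. By telescoping, $f(s_1,\pi)-V_R(\pi)=V_{f-\calT f}(\pi)$. Its absolute value is at most $6\sigma_q(\pi)\sqrt{H\ell/m}$, which bounds the diameters.
\end{proof}

\begin{lemma}\label{lem:balance}
Condition on the first $m$ trajectories, and assume the event of Lemma~\ref{lem:values}. With probability at least $1-3|\Pi||\calR|e^{-\ell}$, for all $\pi$,
\begin{gather*}
\max_{R\in\calR}\big|\widehat V_R-\inner{w_\pi,R}_q\big|\le\beta(\pi),\\
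\beta(\pi)+3\alpha\|w_\pi\|_q^2\le\varepsilon(\pi)+12\alpha\sigma_q(\pi)^2+6\alpha+\frac{3\ell}{\alpha m}.
\end{gather*}
\end{lemma}

\begin{proof}
Fix $\pi$, and write $\sigma=\sigma_q(\pi)$ and $\varepsilon=\varepsilon(\pi)$. Rewards sum to at most one, so $|\inner{w_i,R}_\tau|\le1/(12\alpha)$ and $\inner{w_i,R}_\tau^2\le\inner{w_i,w_i}_\tau$. The function $w_i$ is determined before $\tau_i$ is used. Thus
\[
|\alpha y_i(R)|\le\tfrac12,\qquad\E_i[y_i(R)]=\widehat V_R-\inner{w_i,R}_q,\qquad\E_i[y_i(R)^2]\le2+2\|w_i\|_q^2 .
\]
The first claim is Lemma~\ref{lem:conc}(c), applied to $\alpha y_i(R)$ for each $R\in\calR^\pm$.

For the second claim, let $Q_i=\sum_R\nu_i(R)\exp(\alpha y_i(R)+\alpha^2y_i(R)^2)$. Since $\nu_{m+1}(R)\le1$, Lemma~\ref{lem:conc}(a) gives
\begin{equation}\label{eq:hedge}
\alpha m\beta(\pi)\le\ell+\ln(2|\calR|)+\sum_i\ln Q_i\le3\ell+\sum_i\ln\E_i[Q_i].
\end{equation}
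The function $w_i$ lies in $\mathrm{span}(\calR)$, so $V_{w_i}(\pi)\le\sigma\|w_i\|_q\le\sigma^2+\frac14\|w_i\|_q^2$. It follows that
\[
\sum_R\nu_i(R)\E_i[y_i(R)]\le\varepsilon+12\alpha V_{w_i}(\pi)-12\alpha\|w_i\|_q^2\le\varepsilon+12\alpha\sigma^2-9\alpha\|w_i\|_q^2 .
\]
Using $e^{x+x^2}\le1+x+3x^2$ for $|x|\le\frac12$, we obtain
\[
\frac1\alpha\ln\E_i[Q_i]\le\varepsilon+12\alpha\sigma^2+6\alpha-3\alpha\|w_i\|_q^2 .
\]
Substitute this into \eqref{eq:hedge} and use $\|w_\pi\|_q^2\le\frac1m\sum_i\|w_i\|_q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:evaluator}]
Always $|\psi_\pi|\le\|w_\pi\|_\infty\le\sqrt{\kappa m}$ and $\psi_\pi(o)^2\le\inner{w_\pi,w_\pi}_\tau$. The events of Lemmas~\ref{lem:values} and~\ref{lem:balance} hold together with probability at least $1-e^{-\iota}$. Assume that they do.

We have $\E^{q,R}[\psi_\pi]=\inner{w_\pi,R}_q$. The bias is at most $\beta(\pi)+\varepsilon(\pi)$ for $R\in\calR$, and by linearity on the convex hull of $\calR$. Perturbing the reward by $\zeta$ adds at most $H\zeta(1+\sqrt{\kappa m})\le2\sqrt{\kappa/m}$. Hence $b(\pi)$ is a valid bound on the bias.

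Now average over $\pi\sim q$. By Assumption~\ref{as:leverage} and the choice of $\alpha$,
\[
\E_{\pi\sim q}\big[\varepsilon(\pi)+\beta(\pi)+3\alpha\|w_\pi\|_q^2\big]=O\big(\sqrt{\kappa H\ell/m}\big).
\]
All three terms are nonnegative. Thus $\E_q[b]=O(\sqrt{\kappa H\ell/n})$ and $\E_q\|w_\pi\|_q^2=O(\kappa\sqrt H)$. Replacing an output with $b(\pi)>1$ by the trivial output preserves these properties. All requirements hold when $D$ is a sufficiently large constant times $\kappa H\ell$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:applications}}\label{app:applications}

\begin{proof}[Proof of Lemma~\ref{lem:leverage}]
It suffices to consider $\pi$ in the support of $q$.

(i) Let $d^q=\E_{\pi\sim q}[d^\pi]$. By Cauchy--Schwarz, $\sigma_q(\pi)^2\le\sum_{s,a}d^\pi(s,a)^2/d^q(s,a)$. The average of this bound over $\pi\sim q$ is at most $\sum_{s,a}\max_\pi d^\pi(s,a)\le HC$.

(ii) Let $\Sigma_h=\E_{\pi\sim q}[X_h(\pi)X_h(\pi)^\top]$. For a residual $g$, Jensen's inequality gives $\sum_h\|Y_h(g)\|_{\Sigma_h}^2\le\|g\|_q^2$. By Cauchy--Schwarz,
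\[
V_g(\pi)^2\le\|g\|_q^2\sum_h\|X_h(\pi)\|^2_{\Sigma_h^+},
\]
where $\Sigma_h^+$ is the pseudoinverse. The last sum has mean at most $dH$ under $q$. The same argument applies to $\mathrm{span}(\calR)$, with $X_h(\pi)$ replaced by the expected reward feature at step $h$. Add the two bounds.
\end{proof}

\paragraph{Linear rewards}
For a fixed feature, linear reward functions form a subset of the unit ball of a normed space of dimension at most $dH$. This subset contains a $\zeta$-net of itself with at most $(3/\zeta)^{dH}$ points. Taking a union over $\Psi$ gives $\log|\calR|=O(dH\log(HT)+\log|\Psi|)$. This proves the second and third rows of Table~\ref{tab:applications}. In the second row, the adversary may change the feature in every round.

\paragraph{Low-rank MDPs}
Suppose $P(s'|s,a)=\varphi^\star(s,a)^\top\omega(s')$ with $\varphi^\star\in\Psi$. We use the standard normalization: $\|\varphi\|\le1$, and $\|\sum_{s'\in\calS_h}v(s')\omega(s')\|\le\sqrt d$ for $v:\calS_h\to[0,1]$.

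Consider the functions that equal $R+\varphi^\top\xi_h$ on layer $h$, where $\varphi\in\Psi$ and $\|\xi_h\|\le\sqrt d$, and whose values on that layer lie in $[0,(H-h+1)/H]$. This class contains the true $Q$-function and is closed under $\calT^\pi_R$. A $\zeta$-net of it satisfies Assumption~\ref{as:complete} with $\log F=O(dH\log(HT)+\log|\Psi|)$.

On each layer, the state occupancies lie in a space of dimension at most $d$. A maximum-volume basis chosen among them represents each occupancy with coefficients in $[-1,1]$. The sum of this basis therefore dominates every occupancy. Hence the coverability is at most $d|\calA|$, which proves the last row.

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

The construction is a combination lock with rich observations, in the spirit of \citet{sekhari2021agnostic}. We hide the lock among decoys and adjust the rewards so that its location affects no value function of a policy in $\Pi$.

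\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=24T$, $H=2+\lceil2\log_2n\rceil$, $m=2^{10}\cdot4^{(H+n+2)T}$, and $\calA=\{0,1\}$. A state in a layer $h\ge2$ consists of a context $c\in\{0,1\}^n$, a vector $x\in\{\pm1\}^n$, and $m$ components $(v_k,y_k)\in\{0,1\}\times\{\pm1\}^n$. The policy $\pi^i$ plays $0$ at $s_1$ and $c_i$ elsewhere. Let $\Pi=\{\pi^1,\dots,\pi^n\}$.

Under the transition $P_k$, either action at $s_1$ leads to a state with $x=\mathbf 1$ and $(v_k,y_k)=(1,\mathbf 1)$. The context and all other components are independent and uniform.

Later transitions do not depend on $k$. After action $a$, for each $i$ with $c_i\ne a$, the entries $x_i,y_{1,i},\dots,y_{m,i}$ are redrawn independently and uniformly. A new uniform context is then drawn, and everything else is retained.

Rewards are zero before layer $H$. At layer $H$ they are Bernoulli with mean
\[
R_{k,i}=\tfrac12+\tfrac14\big(v_ky_{k,i}+2(1-v_k)x_i\big).
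\]
Let $\calP=\{P_k\}_k$ and $\calR=\{R_{k,i}\}_{k,i}$. We say that an episode \emph{follows $i$} if the action equals $c_i$ in each of the layers $2,\dots,H-1$.

\emph{Proof of (i).} Fix $P_k$, a policy $\pi^i$, and a layer $h\ge2$. The context and the components other than $k$ are uniform and independent of the rest of the state. The pair $(x_i,y_{k,i})$ equals $(1,1)$. The pairs $(x_{i'},y_{k,i'})$ with $i'\ne i$ are i.i.d. Their law depends only on $h$ and gives mass at least $\frac14$ to $(1,1)$. Let $\mu_h$ use this law for all $n$ pairs, together with a uniform action. Then $d^{\pi^i}\le8\mu_h$. The first layer is immediate.

\emph{Proof of (ii).} Only the values at $s_1$ need to be checked. Let $\rho$ be the probability that $\pi\in\Pi$ follows $i$. Since $\pi$ looks only at contexts,
\[
V_{R_{k,i}}(\pi)=\tfrac12+\tfrac\rho4\,\E\big[v_ky_{k,i}+2(1-v_k)x_i\big],
\]
where the expectation is over the state in layer $2$. This expectation equals $1$ under $P_k$. It also equals $1$ under every other transition in $\calP$. In particular, $V_{R_{k,i}}(\pi^i)=\frac34$.

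\emph{Proof of (iii).} Fix a learner, which may use history-dependent policies. Let $\PP_0$ be a reference environment in which all components start uniform and the final reward $r_t$ is an independent fair bit. The likelihood ratio of the transcript under $(P_k,R_{k,i})$ with respect to $\PP_0$ is
\[
\Lambda_{k,i}=\prod_{t=1}^T2^{n+1}\,\ind{(v_k,y_k)=(1,\mathbf 1)\text{ in layer $2$ of episode $t$}}\Big(1+\tfrac12(2r_t-1)\,y^{t}_{k,i}\Big),
\]
where $y^t_{k,i}$ is the entry in layer $H$ of episode $t$. Define
\[
\bar\Lambda_i=\prod_{t=1}^T\Big(1+\tfrac12(2r_t-1)\ind{\text{episode $t$ follows }i}\Big).
\]

Under $\PP_0$, generate all contexts, rewards, initial values and replacement bits in advance. Fix the contexts, the rewards and a deterministic sequence of $HT$ actions. The resulting values $\Lambda_{1,i},\dots,\Lambda_{m,i}$ are i.i.d., have mean $\bar\Lambda_i$, and lie in $[0,2^{(n+2)T}]$. Summing the standard deviation bound over all $2^{HT}$ action sequences covers the sequence that the learner selects:
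\begin{equation}\label{eq:mixture}
\E_0\Big|\frac1m\sum_k\Lambda_{k,i}-\bar\Lambda_i\Big|\le\frac{2^{(H+n+2)T}}{\sqrt m}=\frac1{32}.
\end{equation}

If an episode follows two indices, their context bits agree in $H-2$ layers. The expected number of indices followed in one episode is therefore at most $1+\binom n22^{-(H-2)}\le\frac32$. Hence there is an $i$ for which the event $E$ that no episode follows $i$ has $\PP_0(E)\ge1-\frac{3T}{2n}=\frac{15}{16}$.

On $E$ we have $\bar\Lambda_i=1$. Let $Y=\ind{E}\sum_t(1-r_t)\in[0,T]$. By \eqref{eq:mixture},
\[
\frac1m\sum_k\E^{P_k,R_{k,i}}[Y]\ge\E_0[Y]-\frac T{32}\ge\frac T2-\frac T{16}-\frac T{32}=\frac{13T}{32}.
\]
For some $k$, the learner's expected total reward is thus at most $19T/32$. The policy $\pi^i$ earns $24T/32$, so the expected regret is at least $5T/32\ge T/8$.
\end{proof}

\end{document}
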